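\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\drift}{\operatorname{drift}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Bmf}{\mathsf B}
\newcommand{\Nex}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{Optimal Correlation Rates and a Counterexample to Decorrelation\\ in Mean-Field Quantum Filtering}
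\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of the connected correlations in the conditional state of $N$ mean-field quantum particles on $\C^d$, $d<\infty$, started in a product state and individually observed by diffusive measurement. Kar's fluctuation analysis (2026) bounds the $m$-body correlation by $N^{-m/2}$. We prove the bound $N^{1-m}$, for every fixed $m\ge2$, in every $L^q$ with $q<\infty$, and on every finite horizon. Mixed states and inefficient detection are allowed. The exponent is optimal at each order: it is attained at all positive times in an explicit example, and at small times for almost every interaction and pure initial state. We then decide the two displayed statements of Kar's decorrelation conjecture, the one hypothesis left open in that work. The statement on pair correlations is true. The statement on one-particle errors is false: in an example with $d=4$, the covariance conjectured to be $O(N^{-2})$ has exact order $N^{-1}$ at every positive time. For each fixed $r$, it keeps that order even after projecting out all functions of the reference filters at $r$ instants and all Wiener chaoses of order at most $r$.
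\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The problem}

Consider $N$ quantum particles with a mean-field interaction, each monitored by its own homodyne detector. The reduced conditional state $\Gamma^{(j)}_t$ of particle $j$ is close, for large $N$, to a one-particle filter $\gamma_{j,t}$ driven by the innovation $B_j$. This law of large numbers is due to Kolokoltsov \cite{Kol21,Kol26}; see \cite{BGH} for infinite dimensions and \cite{Guo} for mixed states and inefficient detection. Kar \cite{Kar} studies the fluctuations around it, for pure product data on $\C^d$, through estimates of two kinds.

The first kind bounds the connected correlation $\Delta^{(S)}_t$ of a set $S$ of $m$ particles \cite[Prop.~11.32]{Kar}:
\begin{equation}\label{eq:old}
\big(\E\|\Delta^{(S)}_t\|_1^2\big)^{1/2}\le C_mN^{-m/2}.
\end{equation}
There $N^{-m/2}$ is taken to be the true order. At that order the correlation hierarchy is critical, and its resampled version is closed only for times of order $(\log N)^{-2}$ \cite[Prop.~11.34]{Kar}.

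The second kind is conjectural. For a self-adjoint $B_0$ put $X_j=\Tr[B_0(\Gamma^{(j)}_t-\gamma_{j,t})]$. Let $\V^{\rm cf}_t$ be the closure in $L^2$ of the polynomials of degree at most two in the path of $N^{-1}\sum_k(\gamma_k-\E\gamma_k)$. Write $\perp$ for the component orthogonal to $\V^{\rm cf}_t$, and $\perp1$ for the component orthogonal to $\V^{\rm cf}_t+L^2(\sigma(B_1))$. Conjecture 11.5 of \cite{Kar} asserts that, uniformly on $[0,T]$,
\begin{align}
\E\big\langle\Delta^{(12),\perp1}_t,\Delta^{(13),\perp1}_t\big\rangle_{\rm HS}&=O(N^{-3}),\label{eq:C1}\\
\E\big[X_2^\perp X_3^\perp\big]&=O(N^{-2}).\label{eq:C2}
\end{align}
It is the only hypothesis that \cite{Kar} leaves open. Remark 11.47 there notes that \eqref{eq:C2} could fail through a component in the second Wiener chaos, which would then have to be added to the span.

We ask how far \eqref{eq:old} can be improved, and whether \eqref{eq:C1} and \eqref{eq:C2} can be reached.

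\subsection{What the optimal orders are}

All results concern finite $d$, an initial state $\gamma_0^{\otimes N}$, and a fixed horizon $T$.

\emph{The correlations.} For each $m\ge2$ and $q<\infty$,
\begin{equation}\label{eq:new}
\Big\|\sup_{t\le T}\|\Delta^{(S)}_t\|_1\Big\|_{L^q}\le CN^{1-m}
\end{equation}
(Theorem \ref{thm:upper}). The state $\gamma_0$ may be mixed and detection may be inefficient. Theorem \ref{thm:lower} gives matching lower bounds at every order. Thus \eqref{eq:old} is sharp only for $m=2$, and the available gain is exactly $N^{(m-2)/2}$.

\emph{The conjecture.} Statement \eqref{eq:C1} holds for all data (Theorem \ref{thm:C1}). Statement \eqref{eq:C2} fails by a full factor $N$ for an explicit pure, efficiently observed system with $d=4$ (Theorem \ref{thm:C2}). Raising the degree of the polynomials to any fixed value does not repair it, and neither does adding finitely many Wiener chaoses.

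The order $N^{1-m}$ is known for classical mean-field systems without observation \cite{Due,HR,BD}. For closed quantum systems, Paul, Pulvirenti and Simonella \cite{PPS} bound the related centred moments by $(Cm/\sqrt N)^m$. Those works concern an $N$-particle law or state with a linear deterministic evolution. A conditional state evolves nonlinearly, and each of the $N$ records acts on each marginal with no prefactor $1/N$. To our knowledge, \eqref{eq:old} was the best bound for conditional states.

\subsection{Method}

The logarithm of a generating polynomial of the conditional state solves a stochastic equation, which encodes the whole correlation hierarchy. Level $m$ is driven by level $m+1$ at a rate proportional to $m$. We follow the hierarchy to depth of order $(\log N)^2$ in a weighted norm. The weights first rise with the level, which forces the low levels to be small. They then fall geometrically, so that a crude moment bound suffices at the last level. This works on a time window whose length does not depend on $N$. We then discard two thirds of the levels and start again, and finitely many windows cover $[0,T]$. The result is a gain of $N^{-cm}$ at level $m$. That is enough to truncate at a fixed depth and read off the exact orders.

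In the counterexample, each particle carries an unmeasured qubit, and the mean spin of these qubits is an unknown parameter of size $N^{-1/2}$. The sum $\sum_jX_j$ is $N$ times its Bayesian estimate. This estimate uses the derivative of the one-particle filter in the parameter, which depends multiplicatively on the whole past. No functional of finite order reproduces that dependence.

Several tools are borrowed. Counting excitations is due to Pickl \cite{Pickl}. Exponential moments of the excitation number, and bounds on correlations by excitation amplitudes, appear in \cite{Kar} for pure states. Purification and dilation of unobserved channels are used for this model in \cite{Guo}. Time-dependent weights come from abstract Cauchy--Kovalevskaya theory \cite{Nir}. Comparing with an approximate solution of a cumulant hierarchy, and improving rough estimates through the hierarchy, have classical precedents in \cite{HR,BDM}. Our test functional is a conditional Hoeffding component \cite{Hoe}. No estimate of \cite{Kar} is used in the proofs.

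\subsection{Contents}

Section \ref{sec:model} fixes the model. Section \ref{sec:apriori} proves the crude moment bound, Section \ref{sec:exact} derives the hierarchy, and Section \ref{sec:closing} closes it. Section \ref{sec:rates} contains the optimal upper and lower bounds. Sections \ref{sec:C1} and \ref{sec:C2} decide \eqref{eq:C1} and \eqref{eq:C2}. Section \ref{sec:status} records what remains open.

\section{The model, notation, and standing facts}\label{sec:model}

\subsection{The dynamics}

\begin{assumption}[Standing hypotheses]\label{ass}
We fix $2\le d<\infty$, matrices $H=H^*$ and $L$ on $\C^d$, finitely many further matrices $J_\alpha$, and a density matrix $\gamma_0$. The interaction $A=A^*$ on $\C^d\otimes\C^d$ commutes with the exchange of the factors.
\end{assumption}

Put $\mathcal D_L\rho=L\rho L^*-\frac12\{L^*L,\rho\}$ and $\mathcal L\rho=-\ii[H,\rho]+\mathcal D_L\rho+\sum_\alpha\mathcal D_{J_\alpha}\rho$. The conditional state is the unique state-valued strong solution \cite{BG} of
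\begin{equation}\label{eq:filter}
d\Gamma=\Big(\sum_j\mathcal L_j\Gamma-\frac\ii N\sum_{i<j}[A_{ij},\Gamma]\Big)dt+\sum_j\big(L_j\Gamma+\Gamma L_j^*-o_j\Gamma\big)dB_j,\qquad\Gamma_0=\gamma_0^{\otimes N}.
\end{equation}
Here $o_j=\Tr[(L_j+L_j^*)\Gamma]$ and the $B_j$ are independent Brownian motions. The $J_\alpha$ are unobserved channels; taking one proportional to $L$ gives inefficient detection. In \cite{Kar} they are absent and $\gamma_0$ is pure.

With $\Bmf(\rho)=\Tr_2[A(1\otimes\rho)]$, let $\dot\eta=\mathcal L\eta-\ii[\Bmf(\eta),\eta]$ and $\eta_0=\gamma_0$. The reference filters start from $\gamma_0$ and solve
\begin{equation}\label{eq:ref}
d\gamma_j=\big(\mathcal L\gamma_j-\ii[\Bmf(\eta),\gamma_j]\big)dt+\big(L\gamma_j+\gamma_jL^*-\Tr[(L+L^*)\gamma_j]\gamma_j\big)dB_j.
\end{equation}
They are independent, with mean $\eta$. The joint law of $(\Gamma,(\gamma_j),(B_j))$ is invariant under relabelling.

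The marginals $\Gamma^{(S)}$ define the connected correlations through $\Gamma^{(S)}=\sum_\pi\bigotimes_{S'\in\pi}\Delta^{(S')}$, the sum running over partitions of $S$. Constants $C$ may depend on the data, on $T$, and on fixed orders and exponents, but never on $N$. We take $N$ large without further comment.

\begin{lemma}[Linear estimate]\label{lem:gron}
Let $dz=\mathsf d\,dt+\sum_j\mathsf g_jdB_j$, $z_0=0$, in a Euclidean space, with $z$ bounded up to a stopping time $\tau$. Suppose that $|\mathsf d|\le C_0|z|+\phi$ and $(\sum_j|\mathsf g_j|^2)^{1/2}\le C_0|z|+\phi'$ before $\tau$. Then, for $q\ge2$ and $t\le T$,
\[
\Big\|\sup_{s\le t\wedge\tau}|z_s|\Big\|_{L^q}\le C(C_0,q,T)\sup_{s\le t}\Big(t\|\phi_s1_{s<\tau}\|_{L^q}+t^{1/2}\|\phi'_s1_{s<\tau}\|_{L^q}\Big).
\]
\end{lemma}

\begin{proof}
Apply the Burkholder--Davis--Gundy inequality, whose constant does not depend on the dimension, and then Gr\"onwall's lemma to the $q$-th moment.
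\end{proof}

\subsection{Generating polynomials}

Let $\sigma^1,\dots,\sigma^\nu$, $\nu=d^2-1$, be a basis of the traceless self-adjoint matrices with $\|\sigma^a\|\le1$. We use real polynomials in commuting variables $x_j^a$, $j\le N$, $a\le\nu$, subject to
\[
x_j^ax_j^b=0\qquad\text{for all }j,a,b.
\]
Such a polynomial $f$ has one coefficient tensor $f_S\in(\R^\nu)^{\otimes S}$ for each label set $S$. Put $\|f\|^2=\sum_S|f_S|^2$, and let $f_m$ be the part of degree $m$. Write $f=\epsilon_jf+x_j\cdot\partial_jf$, where $\epsilon_jf$ and the vector $\partial_jf$ do not contain $x_j$. The map $\epsilon_j$ is a contraction. If $f,f^{(j)}$ are homogeneous of degree $k$ and $g$ of degree $l$, counting and Cauchy--Schwarz in each coefficient give
\begin{equation}\label{eq:norms}
\|fg\|^2\le\binom{k+l}k\|f\|^2\|g\|^2,\quad\sum_j\|\partial_jf\|^2=k\|f\|^2,\quad\Big\|\sum_jx^a_jf^{(j)}\Big\|^2\le(k+1)\sum_j\|f^{(j)}\|^2.
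\end{equation}

With $\hat x_j=\sum_ax_j^a\sigma_j^a$, define
\[
Z=\Tr\Big[\Gamma\prod_j(1+\hat x_j)\Big],\qquad K=\log Z,\qquad U_m=\|K_m\|^2.
\]
The logarithm is a finite series. Its coefficients, denoted $\kappa_S$, have entries $\Tr[\Delta^{(S)}\bigotimes_{j\in S}\sigma^{a_j}]$, and $|\kappa_S|\le C(d,|S|)$. For $|S|\ge2$, the partial trace of $\Delta^{(S)}$ over any one slot vanishes. Hence $\kappa_S$ determines $\Delta^{(S)}$ linearly, and $|\kappa_S|$ and $\|\Delta^{(S)}\|_1$ are equivalent norms. Put $\mu_j=\kappa_{\{j\}}$. The centred moments are generated by
\[
E:=e^{K-K_1}=\Tr\Big[\Gamma\prod_j(1+\hat x_j-x_j\cdot\mu_j)\Big].
\]

\section{Excitations and the centred moments}\label{sec:apriori}

We use the standard linear form of the filter \cite[Chs.~2, 3, 5]{BG}. Let $\psi_0\in\C^d\otimes\C^d$ purify $\gamma_0$; the operators of the model act on the first factor. Let $Y_j,Y_{j,\alpha}$ be independent Wiener processes, put $G=-\ii H-\frac12L^*L-\frac12\sum_\alpha J_\alpha^*J_\alpha$, and solve
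\begin{equation}\label{eq:linear}
d\Psi=\Big(\sum_jG_j-\frac\ii N\sum_{i<j}A_{ij}\Big)\Psi\,dt+\sum_jL_j\Psi\,dY_j+\sum_{j,\alpha}J_{\alpha,j}\Psi\,dY_{j,\alpha},\qquad\Psi_0=\psi_0^{\otimes N}.
\end{equation}
Let $\mathcal K'$ be the space of square-integrable $\C^d\otimes\C^d$-valued functions of the unobserved paths of one particle. Let $\mathcal K=L^2(\mathbb W;\mathcal K')$, where $\mathbb W$ is the Wiener measure of its observed path. Then $\Psi_t$ is a unit vector of $\mathcal K^{\otimes N}$. If the observed paths $y$ have law $\|\Psi_t(y)\|^2\mathbb W^{\otimes N}(dy)$, the state induced on $(\C^d)^{\otimes N}$ by the normalised vector $\Psi_t(y)\in\mathcal K'^{\otimes N}$ has the law of $\Gamma_t$.

Let $\varphi_t\in\mathcal K$ solve the one-particle version of \eqref{eq:linear} with $H+\Bmf(\eta_t)$ in place of $H$. It is a unit vector which induces the state $\eta_t$. Let $P_j$ project onto $\varphi_t$ in slot $j$, and put $\bar P_j=1-P_j$ and $\Nex=\sum_j\bar P_j$.

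\begin{lemma}[Exponential moment]\label{lem:exp}
There is $\lambda>0$, independent of $N$, with $\langle\Psi_t,e^{\lambda\Nex}\Psi_t\rangle\le e$ for $t\le T$.
\end{lemma}

\begin{proof}
Write $\Bmf=\Bmf(\eta_t)$ and $\mathsf W=N^{-1}\sum_{i<j}A_{ij}-\sum_i\Bmf_i$. For a label set $S$ and $P_S=\prod_{j\in S}P_j$ we claim
\begin{equation}\label{eq:comm}
\frac d{dt}\langle\Psi,P_S\Psi\rangle=\ii\langle\Psi,[\mathsf W,P_S]\Psi\rangle.
\end{equation}
Contract $\Psi$ with $\varphi$ in the slots of $S$, and average over the noises of these slots. The mean square of the resulting process is $\langle\Psi,P_S\Psi\rangle$. In It\^o's formula for the contraction, the one-particle terms of the slots in $S$ cancel, because $G+G^*+L^*L+\sum_\alpha J_\alpha^*J_\alpha=0$. The same identity cancels those of the other slots in the mean square. Only $-\ii\mathsf W\Psi$ contributes, which gives \eqref{eq:comm}. By linearity, \eqref{eq:comm} holds with any function of $\Nex$ in place of $P_S$.

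Since $P_jA_{ij}P_j=\Bmf_iP_j$, the parts of $\mathsf W$ that raise $\Nex$ by one and by two are
\[
\mathsf W_1=\frac1N\sum_{i\ne j}\bar P_i\bar P_j(A_{ij}-\Bmf_i)P_i\bar P_j-\frac1N\sum_i\bar P_i\Bmf_iP_i,\qquad\mathsf W_2=\frac1{2N}\sum_{i\ne j}\bar P_i\bar P_jA_{ij}P_iP_j.
\]
Take a vector $\Xi$ and put $e_i=\|\bar P_i\Xi\|$, so that $(\sum_ie_i)^2\le N\langle\Xi,\Nex\Xi\rangle$. For fixed $i$ and distinct $j,k\ne i$, the vectors $u_j=\bar P_jA_{ij}P_iP_j\Xi$ satisfy $|\langle u_j,u_k\rangle|\le\|A\|^2e_je_k$. Thus $\|\sum_{j\ne i}u_j\|^2\le N\|A\|^2\langle\Xi,(\Nex+1)\Xi\rangle$. These bounds give
\[
|\langle\Xi,\mathsf W_k\Xi\rangle|\le C\langle\Xi,(\Nex+1)\Xi\rangle,\qquad k=1,2.
\]
With $\Xi=e^{\lambda\Nex/2}\Psi$ we have $\langle\Psi,[\mathsf W_k,e^{\lambda\Nex}]\Psi\rangle=-2\sinh(k\lambda/2)\langle\Xi,\mathsf W_k\Xi\rangle$. So for $\lambda=\lambda_t\in(0,1]$,
\[
\frac d{dt}\|\Xi\|^2\le\dot\lambda_t\langle\Xi,\Nex\Xi\rangle+C_0\lambda_t\langle\Xi,(\Nex+1)\Xi\rangle.
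\]
The choice $\lambda_t=e^{-C_0t}$ gives $\|\Xi\|^2\le e$. Take $\lambda=\lambda_T$.
\end{proof}

\begin{lemma}[Geometric bound]\label{lem:geom}
For each $p\ge1$ there is $R_1$ such that $\E\|E_m(t)\|^{2p}\le R_1^{2pm}$ for all $m\ge0$, all $N$ and $t\le T$.
\end{lemma}

\begin{proof}
Fix the observed paths $y$, and let $\langle\cdot\rangle$ be the expectation in the normalised vector $\Psi_t(y)$. Let $p_j$ project slot $j$ onto the line through $\varphi_t(y_j)\in\mathcal K'$. Put $q_j=1-p_j$ and $\Nex'=\sum_jq_j$. As operators on $\mathcal K^{\otimes N}$, these projections commute with the $P_i$, and $q_j\le\bar P_j$. Lemma \ref{lem:exp} therefore gives $\E\langle e^{\lambda\Nex'}\rangle\le e$.

Let $\eps_S^2=\langle\prod_{j\in S}q_j\rangle$. Subtract a scalar from $\sigma_j^a$ to obtain $X$ with $p_jXp_j=0$ and $\|X\|\le2$. Then
\[
\sigma_j^a-\mu_j^a=q_jX+p_jXq_j-\langle X\rangle,\qquad|\langle X\rangle|\le4\eps_{\{j\}}.
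\]
Expand the product over $j\in S$ and move each $q_j$ onto the adjacent vector. Cauchy--Schwarz over the $3^{|S|}$ terms gives
\[
|E_S|^2\le(48\nu)^{|S|}\sum_{S=S_1\sqcup S_2\sqcup S_3}\eps_{S_1}^2\eps_{S_2}^2\prod_{j\in S_3}\eps_{\{j\}}^2.
\]
For $c>0$ it follows that
\[
\sum_m\Big(\frac c{48\nu}\Big)^m\|E_m\|^2\le\big\langle(1+c)^{\Nex'}\big\rangle^2e^{c\langle\Nex'\rangle}\le\big\langle e^{c\Nex'}\big\rangle^3.
\]
Take $c=\lambda/(3p)$, raise to the power $p$ and use Jensen's inequality.
\end{proof}

\section{Exact identities for the correlations}\label{sec:exact}

Let $\ell\cdot\sigma$ be the traceless part of $L+L^*$, and put
\[
v_j=\partial_jK-\mu_j,\qquad v_{ij}=\epsilon_jv_i,\qquad h_{ij}=\partial_i\partial_jK.
\]
These involve only $K_2,K_3,\dots$. An expression such as $x_j[v_j,v_j^2]$ denotes a linear combination of the products $x_j^av_j^b$ and $x_j^av_j^bv_j^c$. Its coefficients are polynomials, independent of $N$, in the vectors $\mu$ of the labels shown. In particular they are bounded. A product of two brackets denotes the bracket of all pairwise products.

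\begin{proposition}[The hierarchy]\label{prop:hier}
In degrees at least two, $dK=\mathsf d\,dt+\sum_j\mathsf g_jdB_j$ and $K(0)=0$, where
\begin{equation}\label{eq:hier}
\begin{aligned}
\mathsf g_j&=\ell\cdot v_j+x_j[v_j,v_j^2],\\
\mathsf d&=-\frac12\sum_j(\ell\cdot v_j)^2+\sum_jx_j[v_j,v_j^2,v_j^3]+\frac1N\sum_{i\ne j}x_i[v_{ij},v_{ji},v_{ij}v_{ji},h_{ij}]\\
&\quad+\frac1N\sum_{i\ne j}x_ix_j[1,v_{ij},v_{ji},v_{ij}v_{ji},h_{ij}][1,v_{ji}].
\end{aligned}
\end{equation}
The polynomials appearing as coefficients in the last two sums are linear in $A$ and do not involve $H,L,J_\alpha$.
\end{proposition}

\begin{proof}
For an operator $X$ on slot $j$, put $\omega_j(X)=(\epsilon_jZ)^{-1}\Tr[\Gamma X\prod_{k\ne j}(1+\hat x_k)]$. Define $\omega_{ij}$ on two slots in the same way. Then
\[
Z=(\epsilon_jZ)(1+\omega_j(\hat x_j))=(\epsilon_i\epsilon_jZ)\,\omega_{ij}\big((1+\hat x_i)(1+\hat x_j)\big).
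\]
Take logarithms and compare the coefficients of $x_i$ and $x_j$:
\begin{gather*}
\omega_j(\sigma_j^a)=\mu_j^a+v_j^a,\qquad\omega_{ij}(\sigma_i^a)=\mu_i^a+v_{ij}^a,\\
\omega_{ij}(\sigma_i^a\sigma_j^b)=h_{ij}^{ab}+(\mu_i^a+v_{ij}^a)(\mu_j^b+v_{ji}^b).
\end{gather*}
The coefficient of $dB_j$ in $Z^{-1}dZ$ is
\[
\Lambda_j=\omega_j\big(L_j+L_j^*+\hat x_jL_j+L_j^*\hat x_j\big)\big(1-\omega_j(\hat x_j)\big)-o_j=\ell\cdot v_j+x_j[1,v_j,v_j^2].
\]
Since $\mathcal L^*1=0$, the generator $\mathcal L_j$ contributes $\omega_j(\mathcal L_j^*\hat x_j)=x_j[1,v_j]$ to the drift of $Z^{-1}dZ$. The pair $\{i,j\}$ contributes
\[
\frac1N\,\omega_{ij}\big(\ii[A_{ij},\hat x_i+\hat x_j+\hat x_i\hat x_j]\big)\big(1-\omega_{ij}(\hat x_i)-\omega_{ij}(\hat x_j)\big).
\]
Here the part of the inverse containing $x_ix_j$ has dropped out, because each term of the commutator contains $x_i$ or $x_j$. Finally $dK=Z^{-1}dZ-\frac12\sum_j\Lambda_j^2dt$. Substitute the formulas for $\omega_j,\omega_{ij}$ and discard the terms $x_j[1]$, which have degree one.
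\end{proof}

\section{Closing the hierarchy on a fixed horizon}\label{sec:closing}

\subsection{The second level}

The equation for $K_2$ is quadratic. Positivity of the state prevents it from blowing up. Put
\[
r_i=\|\partial_iK_2\|^2=\sum_{k\ne i}|\kappa_{ik}|^2,\qquad Q=\sum_ir_i^2.
\]

\begin{lemma}[Pair correlations]\label{lem:two}
Pathwise, with $C_1$ depending only on the data,
\[
\drift U_2\le C_1(1+U_2+U_3),\qquad\frac{d\langle U_2\rangle}{dt}\le C(U_2U_3+Q).
\]
When $U_2\le R_0$ and $U_3\le N^{-1/2}$ we also have, with $C$ depending on $R_0$,
\[
\drift Q\le C(Q+N^{-1}),\qquad\frac{d\langle Q\rangle}{dt}\le C(Q+N^{-1})^2.
\]
\end{lemma}

\begin{proof}
Regard $\kappa_{ik}=\kappa_{ki}^{\mathsf T}$ as a $\nu\times\nu$ matrix, and set coefficients with a repeated label to zero. By \eqref{eq:hier},
\begin{equation}\label{eq:level2}
\drift\kappa_{ik}=-\sum_j\kappa_{ij}\ell\ell^{\mathsf T}\kappa_{jk}+O\Big(|\kappa_{ik}|+\frac1N+\frac1N\sum_j\big(|\kappa_{ij}|+|\kappa_{jk}|+|\kappa_{ijk}|\big)\Big).
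\end{equation}
The diffusion coefficients of $K_2$ are $\mathsf g_{j,2}=\ell\cdot\partial_jK_3+x_j[\partial_jK_2]$.

Let $\mathsf K$ be the symmetric block matrix $(\kappa_{ik})$, and let $\Pi\ge0$ be block diagonal with blocks $\ell\ell^{\mathsf T}$. For real $\xi=(\xi_j)$, the variance of $\sum_j\xi_j\cdot\sigma_j$ in the state $\Gamma$ is nonnegative and at most $\xi^{\mathsf T}\mathsf K\xi+\nu|\xi|^2$. Hence $\mathsf K\ge-\nu$, and so $\mathsf K^3\ge-\nu\mathsf K^2$. The quadratic term of \eqref{eq:level2} contributes
\[
-\Tr(\mathsf K^3\Pi)\le\nu\Tr(\mathsf K^2\Pi)\le2\nu|\ell|^2U_2
\]
to the drift of $U_2=\frac12\Tr\mathsf K^2$. The other terms, including $\sum_j\|\mathsf g_{j,2}\|^2$, contribute at most $C(1+U_2+U_3)$ by Cauchy--Schwarz. The bound on the bracket follows from $|\langle K_2,\mathsf g_{j,2}\rangle|\le C(U_2^{1/2}\|\partial_jK_3\|+r_j)$.

For the second part, put $s_i=r_i+N^{-1}+\|\partial_iK_3\|^2$. The hypothesis on $U_3$ gives $\sum_is_i^2\le C(Q+N^{-1})$. By \eqref{eq:level2} and Cauchy--Schwarz, the drift of the row $\partial_iK_2$ has squared norm at most $C(1+U_2)s_i$. The squared norms of its diffusion coefficients sum to at most $Cs_i$. So the drift of $r_i^2$, and the Euclidean norm of its vector of diffusion coefficients, are at most $Cs_i^2$. Sum over $i$.
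\end{proof}

\subsection{Weights}

For an integer $n$ and numbers $\alpha\ge n$ and $0<\beta\le1$, put
\[
w_m=\min\Big\{\frac{\alpha^m}{m!},\,2^n\beta^m\Big\}\quad(0\le m\le n),\qquad\|f\|_w^2=\sum_{m=0}^nw_m\|f_m\|^2.
\]

\begin{lemma}[Weighted calculus]\label{lem:w}
We have $w_{m-1}\le w_m/\beta$, and
\[
\|fg\|_w^2\le(n+1)\|f\|_w^2\|g\|_w^2,\qquad\Big\|\sum_jx_j^af^{(j)}\Big\|_w^2\le\alpha\sum_j\|f^{(j)}\|_w^2.
\]
\end{lemma}

\begin{proof}
Both sequences in the minimum have successive ratios at least $\beta$, which gives the first claim. We next show that $\binom{k+l}kw_{k+l}\le w_kw_l$ for $k+l\le n$. This is immediate if $w_k$ and $w_l$ both equal their first entries. Otherwise we may suppose $w_l=2^n\beta^l$. Then $w_{k+l}\le\beta^kw_l$, while $\binom nk\beta^k\le\min\{n^k/k!,2^n\beta^k\}\le w_k$. The two norm inequalities now follow from \eqref{eq:norms}, Cauchy--Schwarz and $w_1\le\alpha$.
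\end{proof}

\subsection{A gain proportional to the level}

\begin{proposition}[Decay in the level]\label{prop:decay}
There is $R_0$ with the following property. For every $p\ge2$ there is a stopping time $\tau$ with $\PP(\tau\le T)\le CN^{-p/6}$ such that, at all times $t<\tau$ in $[0,T]$,
\[
U_2\le R_0,\qquad U_m\le C_mN^{-m/40}\quad\text{for each fixed }m\ge3.
\]
\end{proposition}

\begin{proof}
In Steps 1--5, no constant depends on the level $m$ or on the depth $n$.

\emph{Step 1: parameters.} Put $R_0=1+(1+2C_1T)e^{C_1T}$. If $U_2\le R_0$, then \eqref{eq:norms} gives
\[
\|K_2^s/s!\|^2\le\frac{(2s)!}{2^ss!^2}R_0^s\le(2R_0)^s,\qquad\|(Ee^{-K_2})_n\|\le2^{n/2}\sum_{s\le n/2}(2R_0)^{s/2}\|E_{n-2s}\|.
\]
By Lemma \ref{lem:geom} there is $R\ge1$ such that, for all $n$ and $t\le T$,
\begin{equation}\label{eq:Yn}
\mathcal Y_n:=1_{U_2\le R_0}\|(Ee^{-K_2})_n\|^2\quad\text{satisfies}\quad\|\mathcal Y_n\|_{L^p}\le R^n.
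\end{equation}
Put $\beta_0=1/(4R)$. Let $\Lambda$ be a constant, to be fixed in Step 5 in terms of $p,R_0,\beta_0$ and the data. Put $t_k=k/\Lambda$ and $k_*=\lfloor\Lambda T\rfloor$. On the window $[t_k,t_{k+1})$, $0\le k\le k_*$, use the weights with
\[
n=3^{k_*-k}\lceil(\log N)^2\rceil,\qquad\alpha=N^{1/40}e^{-\Lambda t},\qquad\beta=\beta_0e^{-\Lambda(t-t_k)}.
\]
For large $N$ we have $\alpha\ge n$ and $w_3\ge1$; also $\beta\ge\beta_0/e$. Define
\[
\widetilde K=K_3+\dots+K_{n-1},\qquad\Phi=\|\widetilde K\|_w^2=\sum_{m=3}^{n-1}w_mU_m.
\]
Inside a window, $\dot w_m=-\Lambda mw_m$. At its end the depth drops from $3n'$ to $n'$. The second entry of $w_m$, $m\le n'$, then changes from $2^{3n'}(\beta_0/e)^m$ to the smaller value $2^{n'}\beta_0^m$. So $\Phi$ can only jump downwards.

Let $\tau$ be the first time in $[0,T]$ at which
\begin{equation}\label{eq:stop}
U_2\ge R_0,\qquad\text{or}\qquad Q\ge N^{-3/4},\qquad\text{or}\qquad\Phi\ge N^{-1/2},
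\end{equation}
with $\tau=\infty$ if there is none. Steps 2--4 concern times before $\tau$. At such times $U_3\le N^{-1/2}$.

\emph{Step 2: the principal terms.} In degree $m$, $3\le m\le n-1$, call the following terms of \eqref{eq:hier} principal:
\begin{align*}
\mathsf d_m^0&=-\sum_j(\ell\cdot\partial_jK_2)(\ell\cdot\partial_jK_m)+\Big(\sum_jx_j[v_j]+\frac1N\sum_{i\ne j}x_i[v_{ij},v_{ji},h_{ij}]\Big)_m,\\
\mathsf g_{j,m}^0&=\ell\cdot\partial_jK_{m+1}+x_j[\partial_jK_m].
\end{align*}
By \eqref{eq:norms}, the first sum has norm at most $C\sqrt m\sum_j\|\partial_jK_2\|\|\partial_jK_m\|\le Cm\sqrt{U_2U_m}$. For $f^{(ij)}$ of degree $m-1$,
\begin{equation}\label{eq:double}
\Big\|\frac1N\sum_{i\ne j}x_i^af^{(ij)}\Big\|^2\le\frac mN\sum_{i\ne j}\|f^{(ij)}\|^2.
\end{equation}
Using also $\sum_{i,j}\|\partial_i\partial_jK_{m+1}\|^2=m(m+1)U_{m+1}$ and $m\le N$, we obtain
\begin{equation}\label{eq:principal}
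\|\mathsf d^0_m\|^2\le Cm^2(U_m+U_{m+1}),\qquad\sum_j\|\mathsf g^0_{j,m}\|^2\le Cm(U_m+U_{m+1}).
\end{equation}
This $C$ depends only on $R_0$ and the data.

\emph{Step 3: the other terms.} In degrees $3,\dots,n-1$ the other terms involve only $K_2+\widetilde K$. In this step we therefore form $v_j$ and $h_{ij}$ from that polynomial. Lemma \ref{lem:w} gives $\sum_j\|\partial_j\widetilde K\|_w^2\le Cn\Phi$. Since $\|v_j\|_w^2=w_1r_j+\|\partial_j\widetilde K\|_w^2$, we have
\begin{gather*}
\sum_j\|v_j\|_w^2\le CN^{1/40},\qquad\sum_j\|v_j\|_w^4\le2\alpha^2Q+Cn^2\Phi^2\le CN^{-7/10},\\
\sum_{i,j}\|h_{ij}\|_w^2\le2U_2+Cn^2\Phi\le C.
\end{gather*}
In particular $\|v_j\|_w\le1$. Lemma \ref{lem:w} now bounds the squared $w$-norms as follows:
\[
\begin{array}{ll}
\sum_j(\ell\cdot\partial_j\widetilde K)^2:&Cn(n\Phi)^2\le Cn^3N^{-1},\\[3pt]
\sum_jx_j[v_j^2,v_j^3]:&C\alpha n^2\sum_j\|v_j\|_w^4\le Cn^2N^{-27/40},\\[3pt]
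N^{-1}\sum_{i\ne j}x_i[v_{ij}v_{ji}]:&C\alpha nN^{-1}\big(\sum_j\|v_j\|_w^2\big)^2\le CnN^{-37/40},\\[3pt]
N^{-1}\sum_{i\ne j}x_ix_j[\cdots][\cdots]:&C\alpha^2n^2N^{-2}\sum_{i\ne j}\big(\|v_i\|_w^2+\|h_{ij}\|_w^2\big)\le Cn^2N^{-37/40}.
\end{array}
\]
The last line omits $x_ix_j[1]$, which has degree two. The second bound also applies to the diffusion term $\sum_j\|x_j[v_j^2]\|_w^2$. As $n=O((\log N)^2)$, the remaining drift and diffusion coefficients have total squared $w$-norm at most $N^{-2/3}$ for large $N$.

\emph{Step 4: the last level.} We have $Ee^{-K_2}=\exp(K_3+K_4+\cdots)$. In degree $n$ this reads
\[
K_n=(Ee^{-K_2})_n-\sum_{s\ge2}(\widetilde K^s)_n/s!.
\]
By Lemma \ref{lem:w}, $\|\widetilde K^s\|_w^2\le(n+1)^{s-1}\Phi^s$. Hence
\begin{equation}\label{eq:top}
w_nU_n\le2(2\beta_0)^n\mathcal Y_n+Cn\Phi^2\le2(2R)^{-n}\mathcal Y_n+CnN^{-1}.
\end{equation}
By \eqref{eq:Yn}, the first term has $L^p$ norm at most $2^{1-n}\le N^{-1}$.

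\emph{Step 5: the stopping time is rarely reached.} Restrict $\mathsf d$ and $\mathsf g_j$ to degrees $3,\dots,n-1$. Then $d\langle\Phi\rangle/dt\le4\Phi\sum_j\|\mathsf g_j\|_w^2$, so
\[
\drift\Phi^p\le p\Phi^{p-1}\Big(-\Lambda\sum_{m=3}^{n-1}mw_mU_m+2\langle\widetilde K,\mathsf d\rangle_w+(2p-1)\sum_j\|\mathsf g_j\|_w^2\Big).
\]
By Steps 2 and 3, the last two terms are together at most
\[
C_2\sum_{m=3}^{n-1}mw_m(U_m+U_{m+1})+C_2N^{-2/3}\le C_2\Big(1+\frac e{\beta_0}\Big)\sum_{m=3}^nmw_mU_m+C_2N^{-2/3}.
\]
Here $C_2$ depends only on $p,R_0$ and the data; $\Lambda$ affects only how large $N$ must be. Fix $\Lambda=C_2(1+e/\beta_0)$. Then
\[
\drift\Phi^p\le p\Phi^{p-1}\big(\Lambda nw_nU_n+C_2N^{-2/3}\big).
\]
Young's inequality, \eqref{eq:top} and Gr\"onwall's lemma, applied window by window, give $\E\Phi_{\tau\wedge T}^p\le CN^{-2p/3}$. So the third alternative in \eqref{eq:stop} holds at $\tau$ with probability at most $CN^{-p/6}$.

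Lemma \ref{lem:two} and It\^o's formula give $\E(Q_{\tau\wedge T}+N^{-1})^p\le CN^{-p}$. So the second alternative has probability at most $CN^{-p/4}$.

Up to $\tau\wedge T$, the martingale part of $U_2$ has bracket at most $CN^{-1/2}$. It therefore stays below $1$, except with probability at most $e^{-c\sqrt N}$. When it does, $U_2(t)\le1+C_1\int_0^t(2+U_2)ds$, and hence $U_2\le R_0-1$. This excludes the first alternative and proves the bound on $\PP(\tau\le T)$.

Finally, fix $m$. Since $2^n$ exceeds every power of $N$, we have $w_m=\alpha^m/m!$ for large $N$. Before $\tau$ this gives $U_m\le1/w_m\le C_mN^{-m/40}$.
\end{proof}

\section{The optimal correlation rates}\label{sec:rates}

\subsection{The upper bound}

\begin{theorem}[Correlation rates at every order]\label{thm:upper}
Under Assumption \ref{ass}, for every $m\ge2$, $q<\infty$ and $T<\infty$ there is $C$ such that, for all $N\ge m$ and $|S|=m$,
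\[
\Big\|\sup_{t\le T}\|\Delta_t^{(S)}\|_1\Big\|_{L^q}\le CN^{1-m}.
\]
\end{theorem}

\begin{proof}
Assume $q\ge2$. Put $M=80m$, and take $\tau$ from Proposition \ref{prop:decay} with $p=6qm$. Below, $q'\ge2$ is an arbitrary finite exponent.

\emph{Step 1: truncation.} Let $\widehat K=\widehat K_2+\dots+\widehat K_M$ start from zero and solve \eqref{eq:hier} in degrees $2,\dots,M$. Here $v_j,v_{ij},h_{ij}$ are formed from $\widehat K$, while the coefficients are still evaluated at the true $\mu_j$. This finite system has a unique solution up to explosion. Put
\[
y_S=N^{|S|-1}\widehat K_S,\qquad\delta=\widehat K-(K_2+\dots+K_M).
\]
Let $\hat\tau$ be the minimum of $\tau$ and the first time at which $\|\delta\|\ge1$ or $\max_S|y_S|\ge N^{1/4}$. All estimates in Steps 1--3 are made before $\hat\tau$.

By \eqref{eq:norms} and \eqref{eq:double}, each nonconstant term of $\mathsf d$ and of the family $(\mathsf g_j)_j$ comes from a multilinear map in $K_2+\dots+K_{M+1}$ whose norm is bounded independently of $N$. (For extra factors use $\|\partial_jf\|\le\|f\|$.) Both $\widehat K$ and $K_2+\dots+K_{M+1}$ stay in a fixed ball. So the drift and diffusion of $\delta$ have norm at most $C(\|\delta\|+U_{M+1}^{1/2})$, and Lemma \ref{lem:gron} gives
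\begin{equation}\label{eq:delta}
\Big\|\sup_{t\le T\wedge\hat\tau}\|\delta\|\Big\|_{L^{q'}}\le CN^{-M/80}=CN^{-m}.
\end{equation}

\emph{Step 2: rescaling.} The $y_S$ are the coefficients of $y(x)=N^{-1}\widehat K(Nx)$. Put $u_j=\partial_jy$ and $u_{ij}=\epsilon_ju_i$. Substitution in \eqref{eq:hier} gives
\begin{equation}\label{eq:y}
\begin{aligned}
dy={}&\Big(-\frac1{2N}\sum_j(\ell\cdot u_j)^2+\sum_jx_j[u_j,u_j^2,u_j^3]+\frac1N\sum_{i\ne j}x_i[u_{ij},u_{ji},u_{ij}u_{ji}]+\mathcal T\Big)dt\\
&+\sum_jx_j[u_j,u_j^2]\,dB_j+d\mathcal E,\qquad\mathcal T=\sum_{i\ne j}x_ix_j[1,u_{ij},u_{ji},u_{ij}u_{ji}][1,u_{ji}].
\end{aligned}
\end{equation}
The error $d\mathcal E$ consists of $N^{-1}\sum_j\ell\cdot u_j\,dB_j$ and of the terms containing $h_{ij}$, which rescales to $N^{-1}\partial_i\partial_jy$. As all $|y_S|\le N^{1/4}$, each coefficient of $\mathcal E$ has drift and diffusion of norm $O(N^{-1/4})$. In the equation for $y_S$, every other summation label either lies in $S$ or is averaged with weight $1/N$.

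\emph{Step 3: induction over levels and fixed labels.} For $2\le k\le M$ and $|I|\le k$ put
\[
a_{k,I}^2=N^{|I|-k}\sum_{S\supset I,\ |S|=k}|y_S|^2.
\]
We claim that, for all $q'$ and $t\le T$,
\begin{equation}\label{eq:claim}
\Big\|\sup_{s\le t\wedge\hat\tau}a_{k,I}(s)\Big\|_{L^{q'}}\le C\big(t^{k-1}+N^{-1/4}\big).
\end{equation}
For $|I|=k$ this bounds the single coefficient $y_I$. We use induction on $k$ and, for fixed $k$, on $|I|$.

Let $|S|=k$. First consider the terms of \eqref{eq:y} that contain only coefficients of degree below $k$. By induction, H\"older's inequality and Minkowski's inequality, those from $\mathcal T$ are $O(t^{k-2}+N^{-1/4})$ in every $L^{q'}$. All the others have at most one explicit factor $x$, and are $O(t^{k-1}+N^{-1/4})$.

Next put $\varrho_i=1+a_{2,\{i\}}$. Then $N^{-1}\sum_i\varrho_i^2\le2+4\|\widehat K_2\|^2\le C$ pathwise. The terms that contain a coefficient of degree $k$ are bounded by
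\[
C|y_S|+\frac CN\sum_{i\in S}\sum_{j\notin S}(1+|y_{ij}|)\,|y_{(S\setminus i)\cup j}|\le C|y_S|+C\sum_{i\in S}\varrho_i\,a_{k,S\setminus i}.
\]
Square this and sum over $S\supset I$ with weight $N^{|I|-k}$. A label $i\in I$ contributes at most $C\varrho_i^2a_{k,I\setminus i}^2$. The labels $i\notin I$ together contribute at most $C(N^{-1}\sum_i\varrho_i^2)a_{k,I}^2$. So in the equation for the vector $(N^{(|I|-k)/2}y_S)_{S\supset I}$, whose norm is $a_{k,I}$, these terms have norm at most
\begin{equation}\label{eq:root}
Ca_{k,I}+C\sum_{i\in I}\varrho_i\,a_{k,I\setminus i}.
\end{equation}
For $I=\emptyset$ the sum is absent. For $k=2$ and $I=\{i\}$ it is at most $a_{2,\emptyset}+Ca_{2,\{i\}}$, because $a_{2,\emptyset}=\|\widehat K_2\|\le C$. In every later case it is $O(t^{k-1}+N^{-1/4})$ in every $L^{q'}$, by induction and H\"older's inequality. In each case Lemma \ref{lem:gron} gives \eqref{eq:claim}, since $\mathcal T$ occurs only in the drift.

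\emph{Step 4: removing the stopping time.} There are at most $N^M$ coefficients $y_S$. Markov's inequality in \eqref{eq:delta} and \eqref{eq:claim}, with $q'$ large, therefore gives $\PP(\hat\tau\le T)\le CN^{-qm}$. On that event use $|\kappa_S|\le C$. Off it use $|\kappa_S|\le N^{1-m}|y_S|+\|\delta\|$.
\end{proof}

\begin{corollary}[The fixed-horizon input of {\cite[Remark 11.37]{Kar}}]\label{cor:input}
Let $\Delta'^{(S)}$ be the correlation after one innovation has been replaced by an independent copy. For $|S|=4$ and $t\le T$,
\[
\E\|\Delta^{(S)}_t-\Delta'^{(S)}_t\|_1^2\le Ct^{1/8}N^{-5}.
\]
\end{corollary}

\begin{proof}
The left side is at most $C\,\E|\kappa_S(t)|^2$, which is $O(N^{-6})$ by Theorem \ref{thm:upper}. It is also $O(N^2t)$, since by \eqref{eq:hier} the drift and bracket density of $\kappa_S$ are $O(N)$. Interpolate with weights $7/8$ and $1/8$.
\end{proof}

\begin{remark}[Why counting alone stops at $N^{-m/2}$]
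The symmetric state of $N$ qubits with exactly one excitation has, in the variables dual to $\sigma_x$, the polynomial $Z=1+\frac2N\sum_{i<j}x_ix_j$. Its cumulant of order $2k$ is $(-1)^{k-1}(2k)!/(kN^k)$. So bounds on the excitation number cannot by themselves improve \eqref{eq:old} at even orders. The gain in Theorem \ref{thm:upper} comes from the dynamics.
\end{remark}

\subsection{The lower bound}

Here $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices, $\sigma_+=(\sigma_x+\ii\sigma_y)/2$, and $e_0,e_1$ is the standard basis of $\C^2$. For $d>2$ we extend them by zero.

\begin{theorem}[The exponent is optimal]\label{thm:lower}
Let $d\ge2$ and $S=\{1,\dots,m\}$.
\begin{enumerate}
\item[(i)] Take $H=0$, $L=\sigma_z/2$, $A=\sigma_z\otimes\sigma_z$, no $J_\alpha$, and the initial vector $(e_0+e_1)/\sqrt2$. Then for every $m\ge2$ and $t>0$, almost surely,
\[
\liminf_{N\to\infty}N^{m-1}\|\Delta^{(S)}_t\|_1>0.
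\]
\item[(ii)] For Lebesgue-almost every interaction $A$ and pure state $\gamma_0$ the following holds. For all $H,L,J_\alpha$ and every $m\ge2$ there are $c,t_0>0$ with
\[
\liminf_{N\to\infty}N^{m-1}\E\|\Delta^{(S)}_t\|_1\ge c\,t^{m-1},\qquad0<t\le t_0.
\]
The same is true if $A$ ranges over real interactions only.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The Hamiltonian $H_N=N^{-1}\sum_{i<j}A_{ij}$ commutes with every $L_j$. Hence $\Gamma_t=e^{-\ii tH_N}(\bigotimes_j\rho_{j,t})e^{\ii tH_N}$, where $\rho_j$ is the non-interacting filter driven by $B_j$. The process $z_j=\Tr(\sigma_z\rho_j)$ solves $dz_j=(1-z_j^2)dB_j$ from $0$ and stays in $(-1,1)$. Also $\Tr(\sigma_+\rho_j)=\frac12(1-z_j^2)^{1/2}$.

In the Heisenberg picture, $\sigma_{+,1}$ becomes $\sigma_{+,1}\prod_{k\ne1}e^{2\ii t\sigma_{z,k}/N}$, and the $\sigma_{z,k}$ are unchanged. The latter are independent in the state $\Gamma_t$. So the joint cumulant of $\sigma_{+,1},\sigma_{z,2},\dots,\sigma_{z,m}$ equals the moment with the $\sigma_{z,k}$ centred:
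\[
\Tr\big[\Delta^{(S)}\,\sigma_+\otimes\sigma_z^{\otimes(m-1)}\big]=\frac{\sqrt{1-z_1^2}}2\prod_{k=2}^m\Big(\ii(1-z_k^2)\sin\frac{2t}N\Big)\prod_{k>m}\Big(\cos\frac{2t}N+\ii z_k\sin\frac{2t}N\Big).
\]
The last product has modulus tending to one. The modulus of the whole expression, multiplied by $N^{m-1}$, therefore tends to
\begin{equation}\label{eq:ising}
\tfrac12(2t)^{m-1}\sqrt{1-z_{1,t}^2}\,\prod_{k=2}^m(1-z_{k,t}^2)>0.
\end{equation}

(ii) Insert \eqref{eq:claim} into \eqref{eq:y}. On $\{t<\hat\tau\}$, in every $L^{q'}$,
\[
y_S(t)=\int_0^t\mathcal T_S\,ds+O\big(t^{|S|-1/2}+N^{-1/4}\big).
\]
The coefficient $\mathcal T_S$ is a polynomial in $A$, $(\mu_i)_{i\in S}$ and $(y_{S'})_{S'\subsetneq S}$, independent of $N,H,L,J_\alpha$. It is homogeneous of weight $|S|-2$ when $y_{S'}$ has weight $|S'|-1$. Before $\tau$, the vector $\mu_i$ has bounded drift and bracket density at most $C(1+r_i)\le C$. So $\mu_i(t)-\mu_i(0)=O(t^{1/2})$ in every $L^{q'}$ on the same event.

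Define recursively $\Theta_S=(|S|-1)^{-1}\mathcal T_S(A,\mu(0),(\Theta_{S'}))$, a polynomial in $(A,\gamma_0)$. Induction on $|S|$ gives $y_S(t)=t^{|S|-1}\Theta_S+O(t^{|S|-1/2}+N^{-1/4})$. With \eqref{eq:delta} and Step 4 above,
\[
\limsup_{N\to\infty}\E\big|N^{m-1}\kappa_S(t)-t^{m-1}\Theta_S\big|\le Ct^{m-1/2}.
\]
This proves the lower bound whenever $\Theta_S\ne0$. For the data of (i), Fatou's lemma and \eqref{eq:ising} show, on letting $t\downarrow0$, that $\Theta_S\ne0$. Thus $|\Theta_S|^2$ is a nonzero real-analytic function on the connected manifold of interactions and pure states, and also on its submanifold with $A$ real. Its zero set is null. Take the union over $m$.
\end{proof}

\section{Decorrelation of the pair correlations}\label{sec:C1}

We first record that, for every $q<\infty$,
\begin{equation}\label{eq:one}
\sup_{t\le T}\big\|\,\|\Gamma^{(j)}_t-\gamma_{j,t}\|_1\big\|_{L^q}\le CN^{-1/2}.
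\end{equation}
Indeed, $\Gamma^{(j)}$ solves \eqref{eq:ref} with $\eta$ replaced by $N^{-1}\sum_{k\ne j}\Gamma^{(k)}$, up to a drift $O(N^{-1}\sum_k|\kappa_{jk}|)$ and a martingale $\sum_{k\ne j}O(|\kappa_{jk}|)dB_k$. By Theorem \ref{thm:upper} these errors are $O(N^{-1/2})$ in $L^q$. By independence, so is $N^{-1}\sum_{k\ne j}\gamma_k-\eta$. The coefficients are Lipschitz on the state space, so the Burkholder--Davis--Gundy and Gr\"onwall inequalities give \eqref{eq:one}.

\begin{theorem}[The first statement holds]\label{thm:C1}
Under Assumption \ref{ass}, \eqref{eq:C1} holds uniformly on every finite horizon.
\end{theorem}

\begin{proof}
In this proof $y_{ij}=N\kappa_{ij}$, without truncation. Let $\E_{ij}$ be conditional expectation given $B_i,B_j$. Put $k_{ij}=\E_{ij}y_{ij}$ and $e_{ij}=y_{ij}-k_{ij}$. By Theorem \ref{thm:upper} all these have bounded moments of every order. We show that
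\begin{equation}\label{eq:e12}
\sup_{t\le T}\E|e_{12}|^2\le C/N.
\end{equation}

Take degree two in \eqref{eq:hier}, and use Theorem \ref{thm:upper} with $m=3$ together with \eqref{eq:one}. Up to drift and diffusion errors of size $O(N^{-1/2})$ in $L^2$,
\[
dy_{12}=\frac1{N-2}\sum_{j\ge3}\mathcal R_j\,dt+\mathcal C_1y_{12}\,dB_1+\mathcal C_2y_{12}\,dB_2.
\]
Here $\mathcal C_i$ is a bounded linear map depending on $\gamma_i$. The expression $\mathcal R_j+y_{1j}\ell\ell^{\mathsf T}y_{j2}$ is affine in $(y_{12},y_{1j},y_{j2})$, with bounded coefficients depending on $(\gamma_1,\gamma_2,\gamma_j)$. The operator $\E_{12}$ commutes with integration against $dt,dB_1,dB_2$, and annihilates integrals against the other $dB_j$. Hence
\[
\frac d{dt}\E|e_{12}|^2\le C\,\E|e_{12}|^2+\frac CN+C\,\E\Big|(1-\E_{12})\frac1N\sum_{j\ge3}\mathcal R_j\Big|^2.
\]

Let $\mathcal R_j^0$ be $\mathcal R_j$ with each $y$ replaced by the corresponding $k$. Given $B_1,B_2$, the $\mathcal R^0_j$ are independent, so they contribute $O(1/N)$ to the last term. Put
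\[
a_i=\frac1N\sum_{j\ne i}\big(1+|y_{ij}|^2+|k_{ij}|^2\big),\qquad b_i=\frac1N\sum_{j\ne i}|e_{ij}|^2,
\]
and let $\bar a,\bar b$ be their averages over $i$. By Cauchy--Schwarz and then exchangeability,
\[
\E\Big|\frac1N\sum_{j\ge3}(\mathcal R_j-\mathcal R_j^0)\Big|^2\le C\,\E\big[|e_{12}|^2+a_1b_2+a_2b_1\big]\le C\,\E|e_{12}|^2+C\,\E[\bar a\bar b].
\]
Outside an event of probability $O(N^{-2})$, the variable $\bar a$ is bounded by a constant. Its $y$-part equals $2U_2$, which is covered by Proposition \ref{prop:decay}. Its $k$-part is a $U$-statistic with kernel bounded in $L^4$, so its fourth central moment is $O(N^{-2})$. Consequently $\E[\bar a\bar b]\le C\,\E|e_{12}|^2+C/N$, and Gr\"onwall's lemma gives \eqref{eq:e12}.

Given $B_1$, the $k_{1j}$ are independent and identically distributed. With \eqref{eq:e12}, this puts $\sum_{j\ge2}\kappa_{1j}=N^{-1}\sum_{j\ge2}y_{1j}$ within $O(N^{-1/2})$ of a function of $B_1$, in $L^2$. Therefore $\E\|\sum_{j\ge2}\Delta^{(1j),\perp1}\|_{\rm HS}^2=O(N^{-1})$. By exchangeability this expectation equals
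\[
(N-1)\E\|\Delta^{(12),\perp1}\|_{\rm HS}^2+(N-1)(N-2)\E\langle\Delta^{(12),\perp1},\Delta^{(13),\perp1}\rangle_{\rm HS}.
\]
The first term is $O(N^{-1})$, and \eqref{eq:C1} follows.
\end{proof}

\section{Failure of decorrelation for the one-particle errors}\label{sec:C2}

\subsection{The example}

On $\C^4=\C^2\otimes\C^2$ put $a=\frac12\sigma_y\otimes1$ and $b=1\otimes\sigma_y$. Take no $J_\alpha$, the initial vector $e_0\otimes e_0$, and
\begin{equation}\label{eq:data}
H=0,\qquad L=\big(\tfrac12\sigma_z-\ii\sigma_y\big)\otimes1,\qquad A=a\otimes b+b\otimes a,\qquad B_0=b.
\end{equation}
The matrix $A$ is real, symmetric and exchange invariant, so these data satisfy the hypotheses of \cite{Kar}. The noise coefficient in \eqref{eq:ref} is nonzero at $\gamma_0$, so this is not the degenerate case set aside in \cite[Remark 11.45]{Kar}.

For $r\ge1$, let $\V_r\subset L^2$ be the closed span of the following two families:
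\begin{enumerate}
\item[(a)] all square-integrable functions of $(\gamma_{k,s_i})_{k\le N,\,i\le r}$, for arbitrary instants $s_1,\dots,s_r$;
\item[(b)] the Wiener chaoses of $(B_1,\dots,B_N)$ of order at most $r$.
\end{enumerate}
This space contains all polynomials of degree at most $r$ in the path of the empirical reference field. In particular $\V_t^{\rm cf}\subset\V_2$.

\begin{theorem}[The second statement fails at every finite order]\label{thm:C2}
For the data \eqref{eq:data}, every $r\ge1$ and every $t>0$, there are $c,C>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\V\subset\V_r$ be a closed subspace invariant under relabelling, and let $X_j^\perp$ be the component of $X_j(t)$ orthogonal to $\V$. Then
\[
\frac cN\le\E\big[X_2^\perp X_3^\perp\big]\le\frac CN.
\]
In particular \eqref{eq:C2} is false, and so is Conjecture 11.5 of \cite{Kar}.
\end{theorem}

The proof occupies the rest of this section.

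\subsection{The summed error as a Bayesian estimate}

The $b_j$ commute with the Hamiltonian and with all $L_k,L_k^*$. Let $\pi_s$ be their joint distribution on $\{\pm1\}^N$ in the state $\Gamma_s$. It is a martingale, and $\pi_0$ is uniform. For $\beta\in\{\pm1\}^N$ put $\bar\beta=N^{-1}\sum_j\beta_j$. Then
\begin{equation}\label{eq:prior}
\E\,\pi_s(|\bar\beta|^q)\le C_qN^{-q/2}.
\end{equation}

The state $\Gamma$ is obtained by normalising the solution of \eqref{eq:linear} driven by the records $Y_k=B_k+\int o_k\,ds$. On the eigenspace labelled $\beta$, that equation factorises over the particles. The measured qubit of particle $k$ has Hamiltonian $h_k\sigma_y/2$, with $h_k=\bar\beta-\beta_k/N$. In Stratonovich form its equation is
\[
d\psi=\big(-\tfrac\ii2h\sigma_y+\tfrac12\sigma_x-\tfrac14\big)\psi\,ds+\big(\tfrac12\sigma_z-\ii\sigma_y\big)\psi\circ dY,\qquad h=h_k,\ Y=Y_k.
\]
The solution is real. It is proportional to $(\cos\frac\theta2,\sin\frac\theta2)$, where $\theta=\theta_s(h,Y)$ solves
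\[
d\theta=(h+\cos\theta)\,ds+g(\theta)\circ dY,\qquad g(\theta)=2-\sin\theta,\qquad\theta_0=0.
\]
Since $L+L^*=\sigma_z\otimes1$, equation \eqref{eq:filter} gives, for every function $F$ of $\beta$,
\begin{equation}\label{eq:bayes}
o_k=\pi_s\big(\cos\theta_s(h_k,Y_k)\big),\qquad d\pi_s(F)=\sum_k\Cov_{\pi_s}\big(F,\cos\theta_s(h_k,Y_k)\big)dB_k.
\end{equation}

In the variable $u=\int_0^\theta d\theta'/g(\theta')$ the noise is additive:
\begin{equation}\label{eq:lamperti}
u_s=Y_s+\int_0^s\frac{h+\cos\theta}{g(\theta)}\,ds'.
\end{equation}
So on a finite horizon and for $|h|\le1$, the first two $h$-derivatives of $\theta$ have deterministic bounds. Moreover $\theta$ and $\partial_h\theta$ are Lipschitz in $Y$ for the supremum norm. The derivative $\zeta=\partial_hu|_{h=0}$ solves
\begin{equation}\label{eq:zeta}
\dot\zeta=V(\theta)\zeta+1/g(\theta),\qquad\zeta_0=0,\qquad V=2-3/g,
\end{equation}
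and $\partial_h\cos\theta|_{h=0}=f(\theta)\zeta$ with $f(\theta)=-g(\theta)\sin\theta$.

The mean field $\Bmf$ vanishes on real states. Hence $\gamma_{1,s}$ has its second qubit at $e_0$ and its first at the angle $\vartheta_s=\theta_s(0,Y^0)$, where $Y^0=B_1+\int\cos\vartheta\,ds$. From now on $\zeta$ is evaluated along $\vartheta$. Put $\xi_s=f(\vartheta_s)\zeta_s$, a bounded functional of $B_1$.

Since $\Tr(b\gamma_j)=0$, the summed error is
\[
\Sigma_s:=\sum_jX_j(s)=N\pi_s(\bar\beta).
\]
Write $d\Sigma=\sum_kC_k\,dB_k$, and put $W_s=N\Var_{\pi_s}(\bar\beta)$. By \eqref{eq:prior}, $W_s$ is bounded in every $L^q$.

\begin{lemma}[Response to one record]\label{lem:gain}
Uniformly for $s\le1$, every bounded functional $\phi$ of $B_1$ satisfies
\[
\E[C_1(s)\phi]=\E W_s\;\E[\xi_s\phi]+O\big(N^{-1/2}\|\phi\|_\infty\big).
\]
Moreover $\E W_s\ge1-Cs$.
\end{lemma}

\begin{proof}
Taylor's formula gives
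\[
\cos\theta_s(h_1,Y_1)=\cos\theta_s(0,Y_1)+\bar\beta\,\partial_h\cos\theta_s(0,Y_1)+O(\bar\beta^2+N^{-1}).
\]
By \eqref{eq:bayes} and Gr\"onwall's lemma, $\sup_{s\le1}|Y_1-Y^0|\le C\int_0^1\pi_s(|h_1|)ds$. By \eqref{eq:prior} this is $O(N^{-1/2})$ in every $L^q$. Insert both facts into \eqref{eq:bayes} with $F=N\bar\beta$, and use \eqref{eq:prior} again:
\[
\|C_1(s)-W_s\xi_s\|_{L^2}\le CN^{-1/2}.
\]
Now $W_s$ is a symmetric function of the independent paths $B_k$. Its covariance with $(\xi_s\phi)(B_1)$ therefore equals its covariance with $N^{-1}\sum_k(\xi_s\phi)(B_k)$, which is $O(N^{-1/2}\|\phi\|_\infty)$. This proves the first claim. For the second, $\E\,\pi_s(\bar\beta^2)=1/N$ gives
\[
\E W_s=1-N^{-1}\E\Sigma_s^2=1-\int_0^s\E C_1^2\,ds'\ge1-Cs.\qedhere
\]
\end{proof}

\subsection{A functional orthogonal to the span}

Fix $t_*\in(0,\min(t,1)]$, independent of $N$, such that $\E W_s\ge\frac12$ on $[0,t_*]$. Put $t_i=it_*/(r+1)$ and $\mathcal G=\sigma(\vartheta_{t_1},\dots,\vartheta_{t_r})$. By the Markov property, the $r+1$ pieces of $\vartheta$ over
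\[
[0,t_1],\ \dots,\ [t_{r-1},t_r],\ [t_r,\infty)
\]
are independent given $\mathcal G$. By \eqref{eq:lamperti}, each piece determines the increments of $B_1$ over its interval. Define
\begin{gather*}
\alpha_1=\zeta_{t_1},\qquad\alpha_i=\exp\int_{t_{i-1}}^{t_i}V(\vartheta_s)ds\quad(2\le i\le r),\qquad\chi=\prod_{i=1}^r\big(\alpha_i-\E[\alpha_i\mid\mathcal G]\big),\\
\lambda_s=f(\vartheta_s)\exp\int_{t_r}^sV(\vartheta_{s'})ds',\qquad\Upsilon(B_1)=\chi\int_{t_r}^{t_*}\lambda_s\,dB_1(s).
\end{gather*}
The variable $\chi$ is bounded and known at time $t_r$. The functional $\Upsilon$ does not depend on $N$.

\begin{lemma}[The test functional]\label{lem:test}
We have $\Upsilon(B_1)\perp\V_r$ and $\E\Upsilon^2>0$. For $t_r\le s\le t_*$,
\[
\E[\xi_s\chi\lambda_s]=\E[\chi^2\lambda_s^2].
\]
\end{lemma}

\begin{proof}
The variable $\Upsilon$ is a product of $r+1$ factors, one for each piece, and each factor is centred given $\mathcal G$. So $\Upsilon$ is orthogonal to every function of $\mathcal G$, of $B_2,\dots,B_N$, and of all pieces but one. Any $r$ instants miss the interior of at least one interval, which covers family (a). Family (b) is spanned by products of at most $r$ Brownian increments, each lying within one interval, so it is covered too.

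By \eqref{eq:zeta}, $\xi_s-\lambda_s\alpha_1\cdots\alpha_r$ is a function of the pieces other than the first. It is therefore orthogonal to $\chi\lambda_s$. Conditional independence then gives
\[
\E[\xi_s\chi\lambda_s]=\E\Big[\lambda_s^2\prod_{i=1}^r\Var(\alpha_i\mid\mathcal G)\Big]=\E[\chi^2\lambda_s^2].
\]
Since $\E\Upsilon^2=\int_{t_r}^{t_*}\E[\chi^2\lambda_s^2]ds$, it remains to show that the middle expression is positive.

In the variable $u$, the process $\vartheta$ is a Brownian motion with bounded drift. Its law on $[0,t_*]$ is thus equivalent to Wiener measure. It follows that $\lambda_s\ne0$ almost surely, and that almost every bridge has full support among continuous paths with its endpoints. Each $\alpha_i$ is a continuous functional of one bridge, so it suffices to show that it is not constant when the endpoints are fixed.

The function $V$ takes every value $c\in[-1,1]$. Consider paths that stay at an angle with $V=c$, except during a short time near the endpoints. Along them $\alpha_i$ approaches $e^{ct_1}$ for $i\ge2$, and $\alpha_1$ approaches $\frac{2-c}3\int_0^{t_1}e^{cs}ds$. The first limit is not constant in $c$. Neither is the second, which is entire in $c$, positive at $0$ and zero at $2$.
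\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C2}]
By It\^o's isometry and Lemmas \ref{lem:gain} and \ref{lem:test},
\begin{align*}
\E[\Sigma_t\Upsilon(B_1)]=\int_{t_r}^{t_*}\E[C_1(s)\chi\lambda_s]\,ds&=\int_{t_r}^{t_*}\E W_s\;\E[\chi^2\lambda_s^2]\,ds+O(N^{-1/2})\\
&\ge\tfrac13\E\Upsilon^2
\end{align*}
for large $N$. The sum $\sum_k\Upsilon(B_k)$ is orthogonal to $\V$ and has squared norm $N\E\Upsilon^2$. Its inner product with $\Sigma_t$ is at least $\frac N3\E\Upsilon^2$. By Cauchy--Schwarz and exchangeability,
\[
\frac N9\E\Upsilon^2\le\E(\Sigma_t^\perp)^2=N\,\E(X_1^\perp)^2+N(N-1)\E[X_2^\perp X_3^\perp].
\]
By \eqref{eq:one}, $\E(X_1^\perp)^2\le\E X_1^2\le C/N$. This gives the lower bound and, by Cauchy--Schwarz, the upper bound.
\end{proof}

\section{Status and further directions}\label{sec:status}

\subsection{The open inputs of the fluctuation analysis}

The fixed-horizon input of \cite{Kar} holds, by Corollary \ref{cor:input}, and so does \eqref{eq:C1}, by Theorem \ref{thm:C1}. Statement \eqref{eq:C2} is false. Over the class of data considered there, the best rate for that covariance is the $N^{-1}$ given by Cauchy--Schwarz, and no projection onto a relabelling-invariant subspace of a fixed $\V_r$ improves it. The conjecture also mentions three-body analogues and an identification of the projected parts; we have not examined these separately.

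\subsection{Open questions}

\emph{Generic failure.} Theorem \ref{thm:C2} concerns one system with $d=4$. We do not prove that \eqref{eq:C2} fails for generic data, or for qubits.

\emph{Growing orders and horizons.} The constant in Theorem \ref{thm:upper} depends on $m$ and $T$, and we have not tracked this dependence. The range of $m=m(N)$ and $T=T(N)$ over which the order $N^{1-m}$ persists is not determined here.

\end{document}
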